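# Pairwise Disagreement Nearly Determines the Source–Target Trade-off in Noise-Tolerant Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning bounds for domain adaptation charge for the distance between two domains and for the VC dimension of the hypothesis class. For a particular pair of domains, both charges can be far too large. We give upper and lower bounds for each binary VC class and each pair of marginals, assuming that one hypothesis fits both domains up to a small amount of adversarial label noise. Both bounds use one quantity, the *ambiguity*, which depends only on pairwise disagreement rates and can be estimated from unlabeled data.

At resolution $\tau$, the upper bound tolerates noise of order $\tau$ and the lower bound uses noise of order $\sqrt\tau$. Their errors agree up to a factor of two and an additive $O(\sqrt\tau)$. Within this slack, the ambiguity determines the required numbers of labeled source and target examples up to factors polynomial in $1/\tau$, provided the source noise may depend on earlier examples. For an i.i.d. source, the source sample size is determined up to a further square, which cannot be removed at any fixed resolution. None of these losses depends on the VC dimension. We also treat several sources with known marginals on a finite space, under an arbitrary relation among their labeling functions. Our learner is not computationally efficient.

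## 1 Introduction

A classifier is often trained on one kind of data and used on another. A model of book reviews is applied to reviews of appliances, or a parser built from newswire is run on medical text. Labels may be plentiful in the source domain and scarce in the target domain, while unlabeled data is cheap in both. Before paying for annotation, we would like to know how many labels of each kind the task requires.

Blitzer, Crammer, Kulesza, Pereira and Wortman [7] proposed answering this question by measuring how often pairs of hypotheses disagree in each domain. These rates can be estimated without labels. Their bound reduces the rates to one number, the $\mathcal H\Delta\mathcal H$-distance, and trades it against a VC dimension term. They observe that in their own experiments the dimension is too large to use, and that for some sources the distance alone exceeds $1/2$. Later work has refined the distance [20, 26, 15, 16]. The resulting bounds still pay for learning the source task, although the target may depend on only a small part of it.

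We show that pairwise disagreement rates contain enough information to answer the question, from above and from below, for each individual problem with low label noise. There is essentially one obstruction to adaptation. It is a large family of hypotheses that are nearly equidistant in each labeled domain and that disagree on the target. The size of the family needed to defeat a learner is exponential in its number of labels. The two terms of the earlier bound correspond to two extreme cases: the distance term accounts for families with common source distance zero, and the VC term limits the size of families with positive common distance.

We measure this obstruction at a resolution $\tau$ by a quantity called the ambiguity. One learner, which knows neither marginal, attains the ambiguity up to $\tau$ under noise of order $\tau$. Under source noise of order $\sqrt\tau$, no learner improves on half the ambiguity by more than $O(\sqrt\tau)$, even if it knows both marginals. The labeled sample sizes in these statements differ by factors polynomial in $1/\tau$, and by an additional square in the source size when the source is i.i.d. We show that the square is necessary. We also give problems where every convex combination of empirical risks fails and our learner succeeds with few labels.

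Finally, for finite problems with known marginals, we extend the bounds to multiple sources and drop the assumption of a shared good hypothesis.

## 2 A Model of Adaptation Based on Pairwise Disagreement

Labels are $\pm1$. A *domain* $\langle D,f\rangle$ consists of a distribution $D$ on $\mathcal X$ and a *labeling function* $f:\mathcal X\to[-1,1]$, the conditional mean of the label. A *hypothesis* is a labeling function with values $\pm1$. We write

$$\epsilon_D(f,g)=\tfrac12\mathbb E_D|f-g|,\qquad \langle f,g\rangle_D=\mathbb E_D[fg],\qquad \|f\|_D^2=\langle f,f\rangle_D .$$

For a hypothesis $h$, the probability of error is $\epsilon_D(h,f)=(1-\langle h,f\rangle_D)/2$. Subscripts $S$ and $T$ refer to the source and target marginals $D_S$ and $D_T$. The distance of [7] for a class $\mathcal H$ is

$$d_{\mathcal H\Delta\mathcal H}(D,D')=2\sup_{h,h'\in\mathcal H}|\epsilon_D(h,h')-\epsilon_{D'}(h,h')| .$$

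Throughout, $\tau\in(0,1/2]$, $\log$ is to base two, $c=1/800$, and $C$ denotes a sufficiently large absolute constant. We make the usual measurability assumptions on $\mathcal H$.

In an *$\eta$-noisy sample* from $\langle D,f\rangle$, the $i$th example is drawn from $\langle D,f_i\rangle$, where an adversary chooses $f_i$ subject to $\epsilon_D(f_i,f)\le\eta$. The noise is *static* if all the $f_i$ equal one fixed function. It is *drifting* if $f_i$ may depend on the earlier examples from that domain. Static noise is a special case of drifting noise. A sample is *clean* if $\eta=0$. Samples from different domains are independent.

In the model of [7], there is an ideal hypothesis $h^*$ whose source and target errors sum to $\lambda$. The data there are static $\lambda$-noisy samples from $\langle D_S,h^*\rangle$ and $\langle D_T,h^*\rangle$. We measure a learner's output $\hat h$ by $\epsilon_T(\hat h,h^*)$, which is within $\lambda$ of its target error.

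Let $\pi$ be a finitely supported distribution on an index set $\Theta$, and let each index $\theta$ specify a labeling function $f_\theta$. Write $\bar f$ for the mean of $f_\theta$, and $\bar f_E$ for its mean conditional on $E\subseteq\Theta$. Borrowing a notion from robust statistics [24], we call $\pi$ **$(k,\tau)$-resilient under $D$** if

$$\|\bar f_E-\bar f\|_D^2\le\tau\qquad\text{whenever }\pi(E)\ge2^{-k}.$$

Informally, $k$ bits of information about $\theta$ cannot move the mean. When $k=0$ there is no restriction.

For distributions on $\mathcal H$, let $\epsilon_D(\pi,\pi')$ be the expected disagreement of independent draws from $\pi$ and $\pi'$. Write $\pi_E$ for $\pi$ conditioned on $E$. Since $\langle h,h'\rangle_D=1-2\epsilon_D(h,h')$,

$$\|\bar f_E-\bar f\|_D^2=4\epsilon_D(\pi_E,\pi)-2\epsilon_D(\pi_E,\pi_E)-2\epsilon_D(\pi,\pi).\tag{1}$$

Resilience is therefore a property of pairwise disagreement rates. We define the **ambiguity** by

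$$A_\tau(k_S,k_T)=\sup_\pi\ \epsilon_T(\pi,\pi),$$

where $\pi$ ranges over the finitely supported distributions on $\mathcal H$ that are $(k_S,\tau)$-resilient under $D_S$ and $(k_T,\tau)$-resilient under $D_T$.

Suppose $D_S'$ and $D_T'$ are within $\mathcal H\Delta\mathcal H$-distance $\Delta$ of $D_S$ and $D_T$ respectively. By (1), their ambiguity $A'$ satisfies

$$A'_\tau(k_S,k_T)\le A_{\tau+4\Delta}(k_S,k_T)+\Delta/2,\tag{2}$$

and the same holds with $A$ and $A'$ exchanged. Taking empirical marginals shows that the ambiguity of a VC class can be estimated from unlabeled samples, up to a small change in $\tau$.

The following proposition, proved in Appendix A, describes resilient distributions on $\mathcal H$.

**Proposition 1.**

*(a) If all pairwise disagreements under $D$ among $n$ hypotheses are within $\rho$ of some $r\in[0,1]$, then the uniform distribution on them is $(k,\,8\rho+2^{k+1}/n)$-resilient.*

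*(b) If $\pi$ is $(k,\tau)$-resilient, then two independent draws satisfy $|\epsilon_D(h,h')-\epsilon_D(\pi,\pi)|\le\sqrt\tau$ with probability at least $1-2^{2-k}$.*

*(c) If $\pi$ is $(k,\tau)$-resilient, $\mathcal H$ has VC dimension $d\ge1$, and $k\ge Cd\log(1/\tau)$, then $\epsilon_D(\pi,\pi)\le7\tau$.*

For $k$ as in part (c), it follows that

$$A_\tau(k,0)\le\tfrac12d_{\mathcal H\Delta\mathcal H}(D_S,D_T)+7\tau,\qquad A_\tau(0,k)\le7\tau.\tag{3}$$

The distance and the VC dimension thus give upper bounds on the ambiguity at two particular arguments.

## 3 Upper and Lower Bounds for Combining Source and Target Data

We prove the upper bound through a slightly more general object, which we use again in Section 5. A *finite problem* has a finite instance space, known marginals $D_1,\dots,D_N,D_T$, a set $\mathcal G$ of permitted output hypotheses, and a finite set $\Theta$. Each $\theta\in\Theta$ specifies labeling functions $f_{\theta,1},\dots,f_{\theta,N},f_{\theta,T}$ and a benchmark $\beta_\theta\in[0,1]$. The learner sees samples from domains $1,\dots,N$, one of which may be the target. Its loss is

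$$\ell(g,\theta)=\epsilon_T(g,f_{\theta,T})-\beta_\theta .$$

For $\mathbf k=(k_1,\dots,k_N)$, define

$$V_\tau(\mathbf k)=\sup_\pi\ \min_{g\in\mathcal G}\ \mathbb E_{\theta\sim\pi}\,\ell(g,\theta),$$

where $\pi$ must make $f_{\theta,j}$ be $(k_j,\tau)$-resilient under $D_j$ for every $j$. Our learner uses no labels from domains with $k_j=0$, and we omit those domains in Lemmas 1 and 2.

The learner maintains a guess $p_j:\mathcal X\to[-1,1]$ for each domain. A *probe* for domain $j$ is a function $w:\mathcal X\to[-2,2]$ with $\|w\|_j^2\le\tau/4$. It *exposes* $\theta$ if $\langle f_{\theta,j}-p_j,w\rangle_j>\tau/8$. Put $\gamma_j=2^{-k_j}\sqrt\tau/8$.

The argument has two parts, stated as Lemmas 1 and 2. All proofs for this section are in Appendix B.

**Lemma 1.** *For any guesses $p_1,\dots,p_N$, there are a distribution $\mu$ on $\mathcal G$ and distributions $\nu_j$ on probes such that, for every $\theta$,*

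$$\mathbb E_{g\sim\mu}\,\ell(g,\theta)\le V_\tau(\mathbf k)+\sum_j\frac2{\gamma_j}\Pr_{w\sim\nu_j}[w\text{ exposes }\theta].$$

Thus either $\mu$ is already a good answer, or a short list of random probes is likely to find a way to improve a guess. For $\delta\in(0,1/2]$, set

$$J=\lceil144/\tau\rceil,\qquad R=NJ,\qquad L_j=\Big\lceil\frac{4N}{\delta\gamma_j}\ln\frac{8NR}{\delta}\Big\rceil .$$

Given samples $S_j$ of size $m_j$, the learner starts with $p_j\equiv0$ and repeats the following round.

1. Obtain $\mu$ and the $\nu_j$ from Lemma 1, and draw $L_j$ probes from each $\nu_j$.
2. Say that a probe $w$ for domain $j$ *fires* if $\frac1{m_j}\sum_{(x,y)\in S_j}yw(x)-\langle p_j,w\rangle_j>\tau/12$.
3. If no probe fires, output $g\sim\mu$. Otherwise take the first probe $w$ that fires, and replace the corresponding $p_j$ by $p_j+w/6$, clipped to $[-1,1]$.

If some guess has been updated $J$ times, the learner stops with an arbitrary output. The guesses need never come close to the true labeling functions.

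**Lemma 2.** *Suppose each $S_j$ is obtained by altering some labels of a clean sample from $\langle D_j,f_{\theta,j}\rangle$, the data of different domains are independent, and $m_j\ge C(k_j+\log\frac N{\tau\delta})/\tau^2$. Let $q$ be the probability that more than a $\tau/200$ fraction of the labels is altered in some domain. Then*

$$\mathbb E\,\ell(g,\theta)\le V_\tau(\mathbf k)+\delta+2q .$$

*The same holds if each $f_{\theta,j}$ is a hypothesis, $D_j$ is uniform on a multiset, and instances are drawn from that multiset without replacement.*

Running this learner on empirical marginals gives the upper bound.

**Theorem 1.** *Let $\mathcal H$ have VC dimension $d$, and let $k_S,k_T\ge0$. There is a learner that uses $C(d+\log\frac1\tau)/\tau^2$ unlabeled examples from each domain, and any number*

$$m_j\ge C\,\frac{k_j+\log(1/\tau)}{\tau^2}$$

*of labeled examples from each domain $j\in\{S,T\}$ with $k_j>0$, with the following guarantee. For all $D_S,D_T$ and $h^*\in\mathcal H$, if the labeled samples are $c\tau$-noisy, static or drifting, then its output $\hat h\in\mathcal H$ satisfies*

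$$\mathbb E\,\epsilon_T(\hat h,h^*)\le A_\tau(k_S,k_T)+\tau .$$

The VC dimension enters only the number of unlabeled examples. By (3), the theorem recovers the source-only and target-only bounds of [7] in expectation, up to logarithmic factors and an $O(\lambda)$ term.

The lower bound rests on the fact that a little noise can mask a resilient family. By *$b$ bits of side information* we mean a random variable $Z=(Z',Z'')$, where $Z'$ is independent of $\theta$ and $Z''$ takes at most $2^b$ values. A collection of $b$ labeled examples is one such variable.

**Lemma 3.** *Let $\theta\sim\pi$, where $f=f_\theta$ is $(k,\tau)$-resilient under $D$ with mean $p$. Let $Z$ be $b$ bits of side information, and let $\delta\in(0,1)$. Let $S^0$ be a clean sample of size $m\ge1$ from $\langle D,p\rangle$, independent of everything else. In each case below there is a sample $S$ of size $m$, with instances independent of $(\theta,Z)$, such that $(S,Z)$ and $(S^0,Z)$ are within total variation distance $\delta$.*

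*(a) If $k\ge b+m+\log\frac{3m}{\delta\sqrt\tau}$, then given $\theta$, the sample $S$ is a drifting $2\sqrt\tau$-noisy sample from $\langle D,f\rangle$.*

*(b) If $k\ge b+\lceil m^2/\delta^2\rceil+\log\frac6{\delta\sqrt\tau}$, then $S$ is a fresh i.i.d. sample from $\langle D,\tilde f\rangle$, for a random $\tilde f$ that always satisfies $\epsilon_D(\tilde f,f)\le2\sqrt\tau$.*

The sample cannot be made independent of $\theta$, since most of its labels are correct. It can be made nearly independent of a hidden test set. Choosing a test set large enough to evaluate all of the learner's possible outputs gives the converse to Theorem 1.

**Theorem 2.** *Fix any $\mathcal H,D_S,D_T$ and sample sizes $m_S,m_T$. Assume $k_T\ge2m_T+\log(1/\tau)$, with no condition on $k_T$ if $m_T=0$. Assume also that*

$$k_S\ge\begin{cases}5m_S/\tau&\text{for drifting noise,}\\ 5m_S^2/\tau&\text{for static noise.}\end{cases}$$

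*Consider any learner, which may be randomized, know both marginals, and output a hypothesis outside $\mathcal H$. For some $h^*\in\mathcal H$, with a clean target sample and a $2\sqrt\tau$-noisy source sample of the stated kind,*

$$\mathbb E\,\epsilon_T(\hat h,h^*)\ge\tfrac12A_\tau(k_S,k_T)-5\sqrt\tau .$$

The static case is the model of [7] with $\lambda\le2\sqrt\tau$. The theorem also applies to noise-free learning. A $2\sqrt\tau$-noisy sample can be coupled to equal a clean one except with probability $2m_S\sqrt\tau$. So the drifting bound holds for clean samples if $5\sqrt\tau$ is replaced by $(5+2m_S)\sqrt\tau$.

Together, the theorems show that our learner competes with every noise-tolerant learner tailored to the problem. The guarantee carries over to all problems with nearly the same disagreement rates.

**Corollary 1.** *Let $\mathcal H$ be a VC class and $\eta\in(0,1/2]$. Suppose some learner for $D_S,D_T$ has expected error at most $\varepsilon$ for every $h^*\in\mathcal H$, using $m_T$ clean target examples and $m_S$ source examples with any drifting $\eta$-noise. Then the learner of Theorem 1 has expected error at most $2\varepsilon+6\eta$ under noise $c\eta^2/8$, using*

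$$Cm_S/\eta^6\ \text{ source labels}\qquad\text{and}\qquad Cm_T/\eta^6\ \text{ target labels}.$$

*This holds on every pair of marginals within $\mathcal H\Delta\mathcal H$-distance $\eta^2/32$ of $D_S$ and $D_T$. If the given learner tolerates only static noise, the conclusion holds with $m_S^2$ in place of $m_S$.*

## 4 Examples

Our first example shows that the ambiguity can be small when the distance is maximal and the dimension is arbitrarily large. Proofs for this section are in Appendix C.

Let $\mathcal X=\{1,\dots,s\}\times\{0,\dots,n\}$ with $n$ even, and call the points with first coordinate $i$ the $i$th *block*. The target is uniform on the points $(i,0)$, and the source is uniform on the remaining points. A hypothesis belongs to $\mathcal H$ if each of its blocks has one of two types:

- A positive block is labeled $+1$ everywhere.
- A negative block is labeled $-1$ at its target point and on at least half of its source points.

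The $\mathcal H\Delta\mathcal H$-distance is 2 and the VC dimension is at least $sn/2$.

**Proposition 2.** *In this problem, $A_\tau(s+\log\frac1\tau,\,0)\le6\tau$ for every $n$.*

*On the other hand, let $h^*\equiv1$, flip each source label independently with probability $\lambda\in(0,1/2)$, and keep the target labels clean. Suppose $m_S\ge(s/\lambda)\ln(4s)$ and $n\ge2m_S^2$. With probability at least $1/2$, for every $\alpha\in[0,1)$, every minimizer of the empirical risk $\alpha\hat\epsilon_T+(1-\alpha)\hat\epsilon_S$ has target error at least $1-m_T/s$.*

When $\lambda\le c\tau$, Theorem 1 attains error $7\tau$ with $O((s+\log\frac1\tau)/\tau^2)$ source labels and no target labels. The remaining weight $\alpha=1$ ignores the source, and so has no information about blocks missing from the target sample.

The second example explains the square in the static case. Two sources can have almost identical disagreement rates and quadratically different sample complexities.

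**Proposition 3.** *For every $\rho\in(0,1/8]$ and integer $k\ge2$, there are a finite class $\mathcal H$, a target marginal, and source marginals $D_S,D_S'$ with $d_{\mathcal H\Delta\mathcal H}(D_S,D_S')\le\rho$ such that the following hold without target labels.*

*(a) Every learner given at most $k-2$ clean examples from $D_S$ has expected error at least $1/4$ for some $h^*$.*

*(b) Some learner given $C\sqrt k/\rho$ examples from $D_S'$ has expected error at most $1/100$ for every $h^*$, under any static $\frac1{16}$-noise.*

## 5 Multiple Sources and Arbitrary Relations

We return to finite problems with $N$ labeled domains. The set $\Theta$ can express any prior knowledge about how the labeling functions are related. It may consist of all deterministic labelings whose ideal hypothesis has combined error at most a given value, however large. It may allow a source to be the negation of the target, a case that [7] notes but does not cover. Choosing $\beta_\theta=\min_{h\in\mathcal H}\epsilon_T(h,f_{\theta,T})$ makes the loss the excess target risk.

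**Theorem 3.** *Consider any finite problem.*

*(a) Suppose $m_j\ge C(k_j+\log\frac N\tau)/\tau^2$ whenever $k_j>0$. Then some learner has expected loss at most $V_\tau(\mathbf k)+\tau$ for every $\theta$ and all $c\tau$-noisy samples.*

*(b) Suppose $k_j\ge5N^3m_j^2/\tau$ for every $j$. Then every learner with outputs in $\mathcal G$ has expected loss at least $V_\tau(\mathbf k)-3\sqrt\tau$ for some $\theta$ and some static $2\sqrt\tau$-noisy samples.*

The proof is in Appendix D. Neither bound depends on the size of $\mathcal X$ or $\Theta$, and the factor of two in Theorem 2 has disappeared. Each $k_j$ is compared only with its own $m_j$, so the theorem remains informative when the sample sizes are very unequal. In this generality, $V_\tau$ depends on the labeling functions in $\Theta$ and need not be determined by the disagreement rates of $\mathcal H$.

## 6 Related Work

The bounds of Blitzer et al. [7] were developed further in [3], extended to other losses in [20], and localized in [26]. Stavropoulos [23] bounds error under distribution shift through multiaccuracy. Chen and Feng [10] give a different family of problems on which reweighting is not minimax optimal.

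The closest work on the source–target trade-off is that of Hanneke and Kpotufe [15, 16]. Their rates are minimax over families of distribution pairs with given transfer exponents or moduli, and are expressed through the accuracy with which each task can itself be learned. Their dependence on accuracy can be sharper than ours. Theorem 2 instead holds for each fixed pair of marginals, and Theorem 1 applies when there are far too few labels to learn the source task. In this respect our results are a two-domain counterpart of the fixed-distribution theory of Benedek and Itai [4], from which we take the device of running a learner on all labelings of its sample.

Nearly equidistant families are the basis of the statistical query dimension of Blum et al. [8]. The structure of our learner, duality followed by iterative correction of a guess, follows Feldman's characterization of statistical query complexity [13]. The correction step also appears in [25, 18], and reuse of a sample through short transcripts appears in [11]. Statistical query lower bounds apply to a restricted class of algorithms, whereas Theorem 2 applies to all learners. Feldman and Ghazi [14] simulate a statistic of $m$ examples under a known marginal by $2^{O(m)}$ queries of tolerance of order $1/m$. In our bounds the resolution does not shrink with the sample size.

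The entropy argument in Lemma 3(b) is the pinning argument of [21, 22]. Blanc and Valiant [6] prove a general polynomial equivalence between adaptive and oblivious corruption. Polynomial separations between the two appear in [9, 6], and the collision test in Proposition 3 is in the same spirit. When the target is a single point and has no labels, adaptation becomes a sample-based testing problem. Other characterizations of such problems are given in [2, 5, 12].

## 7 Conclusion

We have bounded the label requirements of noise-tolerant adaptation from both sides, for each VC class and each pair of marginals, using only pairwise disagreement rates. Up to the slack stated in Theorems 1 and 2, resilient families of hypotheses are the only obstruction.

We have not optimized the powers of $\tau$, and the noise levels in the two bounds differ by a square root. Our learner also solves large games and draws exponentially many probes. It would be useful to identify classes for which the ambiguity can be approximated and attained efficiently.

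## A Proof of Proposition 1

We first record a consequence of resilience that is used repeatedly. Let $f=f_\theta$ be $(k,\tau)$-resilient with mean $p$. Let $Z$ be $b$ bits of side information, and let $w_Z:\mathcal X\to[-1,1]$ be determined by $Z$. Then

$$\Pr\big[\langle f-p,w_Z\rangle_D>\sqrt\tau\big]\le2^{b-k}.\tag{4}$$

To see this, fix $w$ and let $E=\{\theta:\langle f_\theta-p,w\rangle_D>\sqrt\tau\}$. If $\pi(E)\ge2^{-k}$, then $\|\bar f_E-p\|_D\ge\langle\bar f_E-p,w\rangle_D>\sqrt\tau$, contradicting resilience. Now condition on $Z'$ and take a union bound over the values of $Z''$.

**(a)** Let $a_i=\pi_E(h_i)-\pi(h_i)$. Then $\sum a_i=0$, $\sum|a_i|\le2$, and $\sum a_i^2\le1/|E|\le2^k/n$. Hence

$$\Big\|\sum_i a_ih_i\Big\|_D^2=-2\sum_{i\ne l}a_ia_l\,\epsilon_D(h_i,h_l)\le2r\sum_ia_i^2+8\rho\le2^{k+1}/n+8\rho .$$

**(b)** We have $\langle h,h'\rangle-\|p\|^2=\langle h,h'-p\rangle+\langle h-p,p\rangle$. By (4) with $b=0$, each term on the right has absolute value at most $\sqrt\tau$, except with probability $2^{1-k}$. The left side equals $2(\epsilon_D(\pi,\pi)-\epsilon_D(h,h'))$.

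**(c)** Haussler [17] shows that a $t$-separated subset of $\mathcal H$ under $\epsilon_D$ has at most $e(d+1)(2e/t)^d$ elements. Thus $\mathcal H$ can be partitioned into at most $e(d+1)(4e/\tau)^d$ cells of diameter at most $\tau$. The cells of mass less than $2^{-k}$ have total mass at most $\tau$. If $h$ lies in any other cell $E$, then

$$\|h-p\|\le\|h-\bar f_E\|+\|\bar f_E-p\|\le2\sqrt\tau+\sqrt\tau .$$

Therefore $\epsilon_D(\pi,\pi)=\frac12\mathbb E\|h-p\|^2\le\frac12(9\tau+4\tau)\le7\tau$. ∎

## B Proofs of the Main Theorems

### B.1 Proof of Lemma 1

Consider the zero-sum game in which the maximizer chooses $\theta$, the minimizer chooses $(g,w_1,\dots,w_N)$, and the payoff is

$$\ell(g,\theta)-\sum_j\frac2{\gamma_j}\mathbf 1[w_j\text{ exposes }\theta].$$

The minimizer has only finitely many distinct payoff vectors. By the minimax theorem, it suffices to answer each distribution $\pi$ on $\Theta$ with expected payoff at most $V_\tau(\mathbf k)$.

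If some probe for some domain $j$ exposes $\theta$ with probability greater than $\gamma_j$, playing it gives expected payoff at most $1-2\le V_\tau(\mathbf k)$.

Otherwise, fix $j$ and $E$ with $\pi(E)\ge2^{-k_j}$, and put $u=\bar f_{E,j}-p_j$. Suppose $\|u\|_j>\sqrt\tau/2$. Then $w=\sqrt\tau\,u/(2\|u\|_j)$ is a probe with $\langle u,w\rangle_j>\tau/4$. But $\langle f_{\theta,j}-p_j,w\rangle_j\le\sqrt\tau$ for every $\theta$, by Cauchy–Schwarz. Averaging over $E$ gives

$$\langle u,w\rangle_j\le\tau/8+\sqrt\tau\,\gamma_j2^{k_j}=\tau/4,$$

a contradiction.

So every such conditional mean, including the overall mean, is within $\sqrt\tau/2$ of $p_j$. Thus $\pi$ is $(k_j,\tau)$-resilient for every $j$, and some $g$ has $\mathbb E_\pi\ell(g,\theta)\le V_\tau(\mathbf k)$. ∎

### B.2 Proof of Lemma 2

Write $f_j=f_{\theta,j}$. The learner runs for at most $R$ rounds. Call a probe for domain $j$ *accurate* if its empirical correlation with the observed labels is within $\tau/24$ of $\langle f_j,w\rangle_j$.

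**The probes are accurate.** Fix $j$, the learner's coins, and the samples from all other domains. The run is then determined by the record of the rounds and list positions at which $p_j$ is updated. Indeed, in any round absent from that record, the outcome is decided by the other samples.

There are at most $(RL_j+1)^J$ records, and each produces at most $RL_j$ probes for domain $j$. All probes used for this domain therefore belong to a set $Q_j$ that does not depend on its sample, with

$$\log|Q_j|\le(J+1)\log(RL_j+1)=O\Big(\frac{k_j+\log(N/(\tau\delta))}{\tau}\Big).$$

For a fixed probe and a clean example, $yw(x)$ has variance at most $\tau/4$ and lies within 4 of its mean. Bernstein's inequality bounds the probability that the clean average deviates by more than $\tau/48$ by $2e^{-m_j\tau/1280}$. This also holds without replacement, since the moment generating function of the sum is then no larger [19, Theorem 4].

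By a union bound, all clean averages in all domains are within $\tau/48$ of their means, except with probability $\delta/8$. Altering a $\tau/200$ fraction of the labels moves any average by at most $\tau/50$. Hence all probes used are accurate, except with probability $\delta/8+q$.

**The learner stops with no probe firing.** An accurate probe that exposes $\theta$ fires. An accurate probe that fires has $\langle f_j-p_j,w\rangle_j>\tau/24$, and so

$$\|f_j-p_j-w/6\|_j^2<\|f_j-p_j\|_j^2-\frac\tau{72}+\frac\tau{144}.$$

Clipping cannot increase the distance to $f_j$, and the initial squared distance is at most 1. When all probes are accurate, each guess is therefore updated fewer than $J$ times. The last round then contains no probe that exposes $\theta$.

**The output is good.** Call a round *unlucky* if, for some $j$, a draw from $\nu_j$ exposes $\theta$ with probability greater than $\delta\gamma_j/(4N)$, but none of the $L_j$ draws does. The draws are fresh, so an unlucky round occurs with probability at most

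$$R\sum_j e^{-L_j\delta\gamma_j/(4N)}\le\delta/8 .$$

If all probes are accurate and no round is unlucky, Lemma 1 bounds the loss of the final $\mu$ by $V_\tau(\mathbf k)+\delta/2$. The remaining event has probability at most $\delta/4+q$, and the loss is always at most $V_\tau(\mathbf k)+2$. ∎

### B.3 Proof of Theorem 1

A $c\tau$-noisy sample can be coupled with a clean sample on the same instances so that each label differs with probability at most $c\tau$, conditional on the past. The number of differences is dominated by a binomial variable. For a sample of size $m$, Chernoff's bound gives

$$\Pr[\text{more than a }\tau/400\text{ fraction of the labels differ}]\le e^{-m\tau/2400}.\tag{5}$$

For each domain, pool its labeled and unlabeled instances into a multiset $U_j$, and let $\hat D_j$ be uniform on $U_j$. Using only these multisets, choose one representative of each labeling that $\mathcal H$ induces on $U_S\cup U_T$. Form the finite problem in which $\Theta$ and $\mathcal G$ are this set of representatives, all labeling functions of $h$ equal $h$, and $\beta_h=0$. Run the learner with resolution $\tau/2$ and $\delta=\tau/4$.

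Conditional on the pools, the data of the two domains are independent, and the labeled instances are drawn without replacement from their pools. Apply Lemma 2 to the representative of $h^*$ and average over the pools. By (5), the average of $q$ is at most $\tau/8$. Writing $\hat V$ for the value $V_{\tau/2}(k_S,k_T)$ of the finite problem, we obtain

$$\mathbb E\,\epsilon_{\hat D_T}(\hat h,h^*)\le\mathbb E\hat V+\tau/2 .$$

Let $\Delta=\max_jd_{\mathcal H\Delta\mathcal H}(D_j,\hat D_j)$. By Sauer's lemma, the disagreement sets of $\mathcal H$ have VC dimension $O(d)$. The uniform convergence theorem [1, Chapter 4] says that, with probability $1-\delta'$, their frequencies among $n$ independent points are all within $O(\sqrt{(d+\log(1/\delta'))/n})$ of their probabilities. Hence $\Delta\le\tau/8$, except with probability $\tau/8$.

For any $\pi$, choosing $g\sim\pi$ shows that $\min_g\mathbb E_\pi\epsilon_{\hat D_T}(g,h)\le\epsilon_{\hat D_T}(\pi,\pi)$. By (2), it follows that $\hat V\le A_\tau(k_S,k_T)+\tau/16$ when $\Delta\le\tau/8$. Thus $\mathbb E\hat V\le A_\tau(k_S,k_T)+3\tau/16$. Passing from $\epsilon_{\hat D_T}$ to $\epsilon_T$ costs at most another $3\tau/16$ in expectation. The total excess is at most $7\tau/8$. ∎

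### B.4 Proof of Lemma 3

Put $\eta=\sqrt\tau$. We begin with a way to cancel what is known about the mean label.

Let $W$ be $B$ bits of side information, and let $r=\mathbb E[f\mid W]$. Define $a:\mathcal X\to[-1,1]$ by

$$a=\frac{r-p}{1+r}\ \text{ where }r>p,\qquad a=\frac{r-p}{1-r}\ \text{ where }r<p,\qquad a=0\ \text{ elsewhere.}$$

The *correction for $W$* replaces the label at $x$ by $-\operatorname{sign}a(x)$ with probability $|a(x)|$. It turns a labeling function $g$ into $g^a=(1-|a|)g-a$. Direct substitution gives $r^a=p$ and $|g-g^a|=|a|+ag$. Since $a(r-p)\ge0$,

$$\mathbb E_D|f-f^a|=\mathbb E_D|r-p|+\langle a,f-r\rangle\le\mathbb E_D|r-p|+\langle a,f-p\rangle .$$

By (4), the last term exceeds $\eta$ with probability at most $2^{B-k}$.

For the other term, let $F$ be the event $\langle f-p,\operatorname{sign}(r-p)\rangle>\eta$. Then

$$\mathbb E_D|r-p|=\mathbb E\big[\langle f-p,\operatorname{sign}(r-p)\rangle\mid W\big]\le\eta+2\Pr[F\mid W].$$

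By (4) and Markov's inequality, this exceeds $2\eta$ with probability at most $2\cdot2^{B-k}/\eta$. Consequently

$$\Pr[\epsilon_D(f^a,f)>2\eta]\le3\cdot2^{B-k}/\eta.\tag{6}$$

Now draw fresh examples $(x_1,y_1),(x_2,y_2),\dots$ from $\langle D,f\rangle$. Let $W_t$ consist of $Z$ and the first $t$ examples, and put $r_t=\mathbb E[f\mid W_t]$. The variable $W_t$ is $b+t$ bits of side information. Given $W_t$, each later example has law $\langle D,r_t\rangle$.

**(a)** For $i=1,\dots,m$, apply the correction for $W_{i-1}$ to the $i$th example. Given $W_{i-1}$ and the earlier correction coins, the result has law $\langle D,p\rangle$. The corrected sample and $Z$ therefore have exactly the law of $(S^0,Z)$.

To obtain $S$, skip the correction at any step where $\epsilon_D(f^a,f)>2\eta$. By (6), some step is skipped with probability at most $3m2^{b+m-k}/\eta\le\delta$.

At every step, the labeling function now in use is within $2\eta$ of $f$ and is chosen before $x_i$ is drawn. Its conditional mean, given $\theta$ and the earlier examples of $S$, is also within $2\eta$ of $f$ by convexity. Thus, given $\theta$, the sample $S$ is drifting $2\eta$-noisy.

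**(b)** Let $M=\lceil m^2/\delta^2\rceil$, and let $H_t\in[0,\ln2]$ be the conditional entropy of $y_{t+1}$ given $(x_{t+1},W_t)$, in nats. Consider the law of the next $m$ examples given $W_t$. By the chain rule, its expected Kullback–Leibler divergence from $\langle D,r_t\rangle^m$ is

$$\sum_{i=0}^{m-1}(H_t-H_{t+i}).$$

Summed over $0\le t<M$, the $i$th term telescopes to at most $i\ln2$. So for some fixed $t<M$, the expected divergence is at most $m^2\ln2/(2M)$. By Pinsker's inequality, the expected total variation distance is at most $\delta/2$.

Apply the correction for $W_t$ to all of these $m$ examples. Given $(\theta,W_t)$, this produces an i.i.d. sample from $\langle D,f^a\rangle$. The same correction maps $\langle D,r_t\rangle^m$ to $\langle D,p\rangle^m$. Hence the corrected sample and $Z$ are within total variation distance $\delta/2$ of $(S^0,Z)$.

Set $\tilde f=f^a$ if $\epsilon_D(f^a,f)\le2\eta$, and $\tilde f=f$ otherwise. By (6), the second case has probability at most $3\cdot2^{b+M-k}/\eta\le\delta/2$. ∎

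### B.5 Proof of Theorem 2

Let $\eta=\sqrt\tau$. Take any $\pi$ admissible in the definition of $A_\tau(k_S,k_T)$, with mean $p$, and draw $h^*\sim\pi$. Put $v=\frac12\epsilon_T(\pi,\pi)$. By the triangle inequality, every hypothesis $g$ satisfies $\epsilon_T(g,p)=\mathbb E_\pi\epsilon_T(g,h^*)\ge v$.

Let $\mathcal L$ be a random list of at most $2^{2m_T}$ hypotheses, independent of $h^*$. We claim that

$$\mathbb E\min_{g\in\mathcal L}\epsilon_T(g,h^*)\ge v-3\eta/2.\tag{7}$$

If $m_T=0$, the list has one member and the claim is immediate. Otherwise, write $\epsilon_T(g,h^*)=\epsilon_T(g,p)-\frac12\langle h^*-p,g\rangle_T$. The list together with the index of its best member is $2m_T$ bits of side information. By (4), the inner product for that member exceeds $\eta$ with probability at most $2^{2m_T-k_T}\le\tau\le\eta$. This proves (7).

Suppose first that $m_S\le m_T$. Use clean samples, and let $\mathcal L$ contain the learner's outputs on all labelings of the sampled instances, with its coins fixed. Then (7) bounds its error from below.

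Suppose now that $m_S>m_T$. Let $Z$ be a hidden test set of $b=\lceil m_S/\tau\rceil$ fresh examples from $\langle D_T,h^*\rangle$, and write $\hat\epsilon_Z$ for error on it. Apply Lemma 3 to the source with $\delta=\eta$, obtaining $S$. Its conditions hold because

$$b+m_S+\log(3m_S/\tau)\le5m_S/\tau,\qquad b+\lceil m_S^2/\tau\rceil+\log(6/\tau)\le5m_S^2/\tau .$$

Draw the target training instances and the learner's coins independently of $(h^*,Z,S,S^0)$. Let $\mathcal L(S)$ list the learner's outputs on source sample $S$ and all $2^{m_T}$ labelings of the target instances.

We use the standard maximal inequality that follows from Hoeffding's lemma. Among $K$ averages, each of $b$ independent $[0,1]$-valued variables, the expected largest deviation in a given direction is at most $\sqrt{\ln K/(2b)}$.

The list $\mathcal L(S)$ is contained in the set of outputs on all labelings of both training samples. This set has at most $2^{2m_S}$ members and is independent of $(h^*,Z)$. The maximal inequality therefore bounds the expected deviation of $\hat\epsilon_Z$ from $\epsilon_T(\cdot,h^*)$ over it by $\eta$. The same is true for $\mathcal L(S^0)$. Thus

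$$\begin{aligned}
\mathbb E\,\epsilon_T(\hat h,h^*)&\ge\mathbb E\min_{g\in\mathcal L(S)}\hat\epsilon_Z(g)-\eta\\
&\ge\mathbb E\min_{g\in\mathcal L(S^0)}\hat\epsilon_Z(g)-2\eta&&\text{(Lemma 3)}\\
&\ge\mathbb E\min_{g\in\mathcal L(S^0)}\epsilon_T(g,h^*)-3\eta\\
&\ge v-9\eta/2&&\text{(by (7)).}
\end{aligned}$$

In either case, choose $\pi$ with $v\ge\frac12A_\tau(k_S,k_T)-\eta/2$. The expected error is an average over $h^*$, and over $\tilde f$ in the static case, so some fixed choice attains the claimed bound. ∎

### B.6 Proof of Corollary 1

Take $\tau=\eta^2/4$. Let $k_S$ and $k_T$ be the smallest values allowed by Theorem 2, with $k_T=0$ if $m_T=0$. That theorem gives $A_\tau(k_S,k_T)\le2\varepsilon+5\eta$.

For marginals within distance $\tau/8=\eta^2/32$, inequality (2) gives $A'_{\tau/2}(k_S,k_T)\le2\varepsilon+5\eta+\tau/16$. Apply Theorem 1 at resolution $\tau/2$. ∎

## C Proofs for the Examples

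### C.1 Proof of Proposition 2

Let $k=s+\log(1/\tau)$, and let $\pi$ be $(k,\tau)$-resilient under the source. Group the hypotheses by their $s$ block types. The groups of mass less than $2^{-k}$ have total mass at most $\tau$. Any two other groups have means at squared source distance at most $4\tau$.

On a block where their types differ, one mean is identically 1 and the other has average at most 0. That block contributes at least $1/s$ to the squared distance. The two groups therefore disagree on at most a $4\tau$ fraction of the target. It follows that $\epsilon_T(\pi,\pi)\le4\tau+2\tau$.

For the second claim, some block has no negative source label with probability at most $se^{-\lambda m_S/s}\le1/4$. Some source instance is repeated with probability at most $m_S^2/(2sn)\le1/4$.

Suppose neither occurs. In every block, the positive type makes a source error. Some negative labeling fits the source sample exactly, since $m_S\le n/2$. The weighted empirical risk is a sum over blocks, so for $\alpha<1$ every minimizer makes each block without a target example negative. There are at least $s-m_T$ such blocks. ∎

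### C.2 Proof of Proposition 3

By Hoeffding's inequality and a union bound, for some $n=O(k/\rho^2)$ there are $2^k$ vectors $\sigma_i\in\{\pm1\}^n$ whose means and normalized pairwise inner products are all at most $\rho$ in absolute value.

The class consists of hypotheses $h_{u,i}$, for $u\in\{\pm1\}$ and $1\le i\le2^k$. The instance space has three disjoint parts.

- The target is a point mass at $x_0$, and $h_{u,i}(x_0)=u$.
- $D_S$ is uniform on a cube $\{\pm1\}^{2^{k+1}}$ with coordinates indexed by $(u,i)$, and $h_{u,i}(x)=x_{u,i}$.
- $D_S'$ is uniform on $\{1,\dots,n\}^2$, with $h_{+,i}(a,b)=\sigma_i(a)$ and $h_{-,i}(a,b)=\sigma_i(b)$.

Distinct hypotheses have disagreement exactly $1/2$ under $D_S$, and within $\rho/2$ of $1/2$ under $D_S'$. This gives the distance bound.

**(a)** Choose $(u,i)$ uniformly. Given $u$, the likelihood ratio of $m$ examples relative to uniformly random labels is $2^{m-k}$ times the number of consistent hypotheses of sign $u$. Under random labels, that number is binomial with parameters $2^k$ and $2^{-m}$. The ratio therefore has variance at most $2^{m-k}$.

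By Cauchy–Schwarz and the triangle inequality, the sample laws for the two values of $u$ are within total variation distance $2^{(m-k)/2}\le1/2$. Any prediction of $u$ errs with probability at least $1/4$.

**(b)** Let $f$ be the noisy labeling function, so that $\mathbb E|f-h_{u,i}|\le1/8$. Put $\kappa=\mathbb E_a(\mathbb E_bf(a,b))^2$. If $u=+1$, then $\kappa\ge(7/8)^2>3/4$. If $u=-1$, then $\kappa\le\mathbb E_a|\mathbb E_bf|\le\rho+1/8\le1/4$.

Average $n\,\mathbf 1[a=a']\,yy'$ over all pairs among $m$ examples. Each term has mean $\kappa$ and second moment $n$. Its conditional mean given one of the two examples lies in $[-1,1]$. The average therefore has variance at most $4/m+2n/(m(m-1))$. By Chebyshev's inequality, comparing it with $1/2$ identifies $u$ with probability at least $99/100$ once $m\ge C\sqrt n$. ∎

## D Proof of Theorem 3

Part (a) follows from Lemma 2 with $\delta=\tau/2$, since (5) gives $q\le\tau/4$.

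For part (b), discard domains with no examples and order the rest so that $m_1\le\dots\le m_N$. Let $\eta=\sqrt\tau$. Choose an admissible $\pi$ with $\min_g\mathbb E_\pi\ell(g,\theta)\ge V_\tau(\mathbf k)-\eta$, and draw $\theta\sim\pi$. Let $S_j^0$ be an independent clean sample of size $m_j$ from $\langle D_j,\mathbb E_\pi f_{\theta,j}\rangle$.

We construct noisy labeling functions $\tilde f_1,\dots,\tilde f_N$ in order, and write $S_j$ for a fresh sample from $\langle D_j,\tilde f_j\rangle$. At stage $j$, put $\Phi=(\theta,\tilde f_1,\dots,\tilde f_{j-1})$. A *trial* consists of fresh samples $S_1,\dots,S_{j-1}$ and one example from $\langle D_T,f_{\theta,T}\rangle$.

Let $Z$ consist of $s=\lceil N^2m_j/\tau\rceil$ trials, independent given $\Phi$. Its instances are independent of $\theta$, and it contains at most $sNm_j$ labels. Since

$$sNm_j+\lceil N^2m_j^2/\tau\rceil+\log(6N/\tau)\le5N^3m_j^2/\tau\le k_j,$$

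Lemma 3(b) applies with $\delta=\eta/N$ and provides $\tilde f_j$.

Let $e_j$ be the learner's expected target error on $(S_1,\dots,S_j,S_{j+1}^0,\dots,S_N^0)$. To compare $e_j$ with $e_{j-1}$, fix the learner's coins and $S_{j+1}^0,\dots,S_N^0$. For a possible $j$th sample $S$, let $\psi(S)$ be the probability, given $\Phi$, that the learner errs on the target example of a fresh trial when $S$ is placed in position $j$. Let $\hat\psi(S)$ be the fraction of trials in $Z$ on which it errs. Then

$$e_j=\mathbb E\,\psi(S_j),\qquad e_{j-1}=\mathbb E\,\hat\psi(S_j^0).$$

The instances of $S_j$ are independent of $(\Phi,Z)$ and have $2^{m_j}$ labelings. The maximal inequality of Appendix B.5, followed by Lemma 3, gives

$$e_j\ \ge\ \mathbb E\,\hat\psi(S_j)-\frac\eta N\ \ge\ \mathbb E\,\hat\psi(S_j^0)-\frac{2\eta}N\ =\ e_{j-1}-\frac{2\eta}N .$$

Summing over $j$ yields $e_N\ge e_0-2\eta$.

In the experiment defining $e_0$, the output is independent of $\theta$. Hence $e_0-\mathbb E\beta_\theta\ge V_\tau(\mathbf k)-\eta$, and so $e_N-\mathbb E\beta_\theta\ge V_\tau(\mathbf k)-3\eta$. Some fixed value of $(\theta,\tilde f_1,\dots,\tilde f_N)$ attains this bound. For that value, the samples are independent and static $2\eta$-noisy. ∎
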